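# Imperfect Diodes and the Bending of Breakpoint Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The slope of the breakpoint curve of a network of ideal diodes can swing by a fixed factor an exponential number of times. This paper asks how much of that behavior survives when every diode is imperfect, its back resistance being at most $\kappa$ times its forward resistance. The networks may contain any number of such diodes, linear resistors, sources and ideal transformers. All constants below depend on $\kappa$ alone.

i) The curve can be cut into at most $C\delta^{-\gamma}$ arcs, on each of which the relative variation of the slope is at most $\delta$.

ii) When the terminal current is shifted by a fraction $h$ of any operating range, the mean relative change of slope over that range is at most $Ch^{\alpha}\log^2(1/h)$, where $\alpha=(4/\pi)\arctan\kappa^{-1/2}$.

iii) For every $\kappa>1$, networks with transformers are constructed which show that $\alpha$ cannot be increased and that $\gamma\ge1/\alpha$. The least value of $\gamma$ is not determined.

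iv) The same statements hold for the second derivative of the optimal value of a parametric quadratic program whose only constraints are non-negativity and whose positive definite matrix has condition number at most $\kappa$.

## CHAPTER ONE

## Preface

### 1 - 1 Introduction

Dennis (2) showed that networks of sources, resistors, ideal transformers and ideal diodes are models of quadratic programs. He proved that the current and voltage at a terminal pair follow a *breakpoint curve*, a polygonal line whose corners occur where diodes change state. His algorithms trace this curve one corner at a time.

With $n$ diodes there are $2^n$ states, and the curve can be exponentially complicated. Zadeh's flow network (19), in the form given in (3), has $O(k)$ branches and a staircase with $2^k$ equal steps. If a unit resistor is placed across it and another in series, the incremental resistance alternates between 1 and 2 about $2^k$ times.

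No physical diode is ideal. It has some forward resistance and some leakage. This suggests a question: *can a large number of imperfect diodes do the work of a few ideal ones?* In particular, can they make the incremental resistance swing by a fixed factor as often as we please?

It will be shown that they cannot. Once the ratio of back to forward resistance is bounded, the number of swings of a given size is bounded, however large the network. Moreover, the mean roughness of the slope obeys a power law whose exponent can be found exactly.

### 1 - 2 Synopsis of Chapters

Chapter Two defines the networks and puts their equations in a convenient form. Chapter Three states the results and applies them to quadratic programs. Chapter Four describes earlier work and the questions left open. The longer proofs are in the appendices.

### 1 - 3 Notation

The Euclidean inner product and norm are written $\langle x,y\rangle$ and $\|x\|$. For a set $X$ of indices, $\|x\|_X^2=\sum_{j\in X}x_j^2$. The absolute value $|x|$ of a vector is taken component by component, and $t_+=\max(t,0)$. We set $\operatorname{sgn}0=1$. A prime denotes differentiation with respect to the terminal current.

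A number $\kappa>1$ is fixed throughout, and

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac4\pi\arctan\frac1{\sqrt\kappa}=1-\frac4\pi\arctan\rho. \tag{1 - 1}$$

The letters $C$ and $c_0$ denote positive constants that depend only on $\kappa$. The value of $C$ may change from line to line.

## CHAPTER TWO

## Networks Containing Imperfect Diodes

### 2 - 1 The Devices

An *imperfect diode* is an ideal diode shunted by one positive resistor and in series with another. Its voltage is a continuous function of its current, with one corner and two positive slopes. The larger slope divided by the smaller is its *ratio*. Bias sources can put the corner anywhere.

> **Definition:** A *$\kappa$-network* is a finite network of voltage sources, current sources, ideal d-c transformers, positive linear resistors and imperfect diodes of ratio at most $\kappa$, with one terminal pair. It contains no other diodes.

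This includes any piecewise linear device whose slope is a monotone function of the current and varies by a factor of at most $\kappa$. Such a device is a series connection of biased imperfect diodes, one for each corner.

Let $\xi$ be the terminal current and $\eta$ the terminal voltage, oriented so that the incremental resistance $r(\xi)=\eta'(\xi)$ is non-negative. We assume that the network has a solution for every $\xi$ and that $\eta$ is not constant. The *reference resistance* $r_0$ is the incremental resistance obtained when each diode is replaced by the geometric mean of its two resistances.

### 2 - 2 The Terminal Pair Problem

Let $z$ be the vector of currents in the resistors and imperfect diodes, and let $v_j=f_j(z_j)$ be their voltage drops. Shift and scale each $z_j$ so that

$$f_j(z)=k_jz\quad(z\ge0),\qquad f_j(z)=z/k_j\quad(z\le0),\qquad \kappa^{-1/2}\le k_j\le\kappa^{1/2}.$$

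A linear resistor has $k_j=1$. Let $\phi_j$ be a primitive of $f_j$.

Take the primal formulation of (2, Sections 3 - 5 and 3 - 6) and eliminate the currents in the sources and transformers. Up to an additive constant, $\eta=W'(\xi)$, where

$$W(\xi)=\min\Big\{\sum_j\phi_j(z_j)+\langle g,z\rangle:\ z\in z^0+\xi e+L\Big\}. \tag{2 - 1}$$

Here $L$ is a subspace, and $e\ne0$ is orthogonal to $L$. Conversely, every choice of $L,e,z^0,g$ is realized by an array of transformers and sources as in (2, Section 5 - 1).

On each segment of the curve, $r$ is the minimum over $y\in e+L$ of $\sum_j k_j^{\pm1}y_j^2$, with the signs determined by the states of the diodes. Hence

$$r_0=\|e\|^2,\qquad \kappa^{-1/2}r_0\le r(\xi)\le\kappa^{1/2}r_0 .$$

### 2 - 3 Wave Variables

Put $a=(v+z)/2$ and $b=(v-z)/2$. The device laws become $b_j=\rho_j|a_j|$, where $\rho_j=(k_j-1)/(k_j+1)$.

Let $\Pi$ be the orthogonal projection on $L^\perp$. The optimality conditions for (2 - 1) are $\Pi(z-z^0)=\xi e$ and $(I-\Pi)(v+g)=0$. With $S=2\Pi-I$ and $c=\Pi z^0-(I-\Pi)g$, they read

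$$a=c+\xi e+Sb,\qquad b_j=\rho_j|a_j|,\qquad|\rho_j|\le\rho. \tag{2 - 2}$$

Since $v=z+2b$ and $W'=\langle e,v+g\rangle$, we have

$$r=r_0+2R,\qquad\text{where } R(\xi)=\langle e,b'(\xi)\rangle. \tag{2 - 3}$$

> **Definition:** A *wave system* is a system (2 - 2) in which $S$ is any symmetric matrix of norm at most one.

The upper bounds will be proved for the function $R$ of an arbitrary wave system. Because $\rho<1$, the contraction principle gives a unique solution $a(\xi)$, continuous in $\xi$. It is affine for each sign pattern, and so has finitely many corners.

Call $\xi$ *regular* if, near $\xi$, every $a_j$ is affine and either has no zero or vanishes identically. All but finitely many points are regular. At a regular point put $p=a'$, and let $D$ be the diagonal matrix with entries $\rho_j\operatorname{sgn}a_j$. Then

$$p=e+SDp,\qquad R=\langle e,Dp\rangle,\qquad \|p\|\le\|e\|/(1-\rho). \tag{2 - 4}$$

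### 2 - 4 The Change of Slope Between Two States

For regular $\xi$ and $\zeta$, let $X(\xi,\zeta)$ be the set of $j$ with $\operatorname{sgn}a_j(\xi)\ne\operatorname{sgn}a_j(\zeta)$. Put

$$d(\xi,\zeta)=\|p(\xi)\|_{X(\xi,\zeta)},\qquad\Lambda=\frac2{1-\rho}\ge2 .$$

Thus $d$ weighs each diode that has changed state by its sensitivity to the terminal current.

> **Lemma 2 - 1:** For regular $\xi$ and $\zeta$,
> $$R(\xi)-R(\zeta)=\langle p(\zeta),(D(\xi)-D(\zeta))p(\xi)\rangle, \tag{2 - 5}$$
> $$\|p(\xi)-p(\zeta)\|\le\Lambda\,d(\xi,\zeta),\qquad|R(\xi)-R(\zeta)|\le2(1+\Lambda)\,d(\xi,\zeta)^2. \tag{2 - 6}$$

**Proof:** Substitute $e=p(\zeta)-SD(\zeta)p(\zeta)$ in $R(\xi)$, and $e=p(\xi)-SD(\xi)p(\xi)$ in $R(\zeta)$. The terms containing $S$ are equal by symmetry, and (2 - 5) follows. Next, (2 - 4) gives

$$(I-SD(\zeta))(p(\zeta)-p(\xi))=S(D(\zeta)-D(\xi))p(\xi).$$

The right side has norm at most $2d(\xi,\zeta)$, which proves the first inequality. The second follows from the first, (2 - 5) and the Cauchy–Schwarz inequality on $X(\xi,\zeta)$. ∎

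## CHAPTER THREE

## The Bending of the Breakpoint Curve

### 3 - 1 The Number of Visible Bends

> **Theorem 3 - 1:** There are constants $C$ and $\gamma$, depending only on $\kappa$, with the following property. For every $\kappa$-network and every $0<\delta\le1$, the whole current axis can be cut into at most $C\delta^{-\gamma}$ intervals, on each of which $r$ varies by at most $\delta r_0$.

The theorem does not bound the number of corners. It says that they fall into a bounded number of groups, within each of which the slope hardly changes. The example of Section 1 - 1 shows that it is not enough for the terminal resistance to lie between fixed positive limits. The limitation must be placed on the diodes themselves. The proof is in Appendix A.

### 3 - 2 The Exact Exponent

For an operating range $I$ of length $\ell$, define the mean relative change of slope

$$\omega(I,h)=\frac1{\ell\,r_0}\int_I|r(\xi+h\ell)-r(\xi)|\,d\xi .$$

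> **Theorem 3 - 2:** For every $\kappa$-network, every bounded interval $I$ and every $0<h\le1/2$,
> $$\omega(I,h)\le C\,h^\alpha\log^2(1/h).$$

> **Theorem 3 - 3:** For every $\kappa>1$ and every integer $N\ge2$ there is a $\kappa$-network, containing transformers and fewer than $5N$ diodes, for which
> $$\omega\big([0,N],\tfrac1{2N}\big)\ge c_0N^{-\alpha}.$$
> In this network $r$ varies by at least $c_0N^{-\alpha}r_0$ on each of $N-1$ disjoint intervals.

Hence $\alpha$ is the exact exponent, and $\gamma\ge1/\alpha$ in Theorem 3 - 1. For example, $\alpha=2/3$ when $\kappa=3$, and $\alpha\sim4/(\pi\sqrt\kappa)$ for large $\kappa$.

Theorem 3 - 3 also shows that the total variation of $r/r_0$ can be as large as a constant times $N^{1-\alpha}$. It is therefore unbounded even for diodes that are almost linear.

The value of $\alpha$ comes from a balance. The linear part of the network does not increase any Sobolev norm of the waves, regarded as functions of $\xi$. A diode multiplies a wave by at most $\rho$, but it also folds the wave, which makes it rougher. In the norm of order $1+\mu/2$, folding costs a factor of at most $\tan(\pi(1+\mu)/4)$. Attenuation outweighs folding exactly when $\mu<\alpha$. Appendices B and C carry out this argument.

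The extremal network of Appendix D has two rings of diodes, around which a front of switching travels. The incremental currents pile up at the front, as the field does at a corner between two conductors.

### 3 - 3 Well-Conditioned Quadratic Programs

Consider the parametric program

$$V(\xi)=\min_{x\ge0}\ \tfrac12\langle x,Qx\rangle-\langle q_0+\xi q_1,x\rangle,\qquad q_1\ne0, \tag{3 - 1}$$

where $Q$ is symmetric and positive definite, with condition number at most $\kappa$.

> **Corollary 3 - 4:** Theorems 3 - 1 and 3 - 2 hold for (3 - 1), with $r=-V''$ and $r_0=\langle q_1,Q^{-1}q_1\rangle$. The bounds of Theorem 3 - 3 are attained, with a different $c_0$, by such programs in fewer than $5N$ variables.

**Proof:** Scale $x$ so that the spectrum of $Q$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Put $q=q_0+\xi q_1$, $w=Qx-q$ and $a=x-w$. The optimality conditions say that $x+w=|a|$, or

$$a=2(Q+I)^{-1}q+(Q+I)^{-1}(I-Q)|a|,\qquad x=(Q+I)^{-1}(q+|a|).$$

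This is a wave system with

$$b=\rho|a|,\qquad \rho S=(Q+I)^{-1}(I-Q),\qquad e=2(Q+I)^{-1}q_1 .$$

Now $-V''=\langle q_1,x'\rangle$ equals a constant plus $R/(2\rho)$. Also $\|e\|^2/r_0$ lies between two positive constants. The upper bounds therefore follow from Appendices A and C.

In the network of Theorem 3 - 3 every diode has $|\rho_j|=\rho$. Delete from (2 - 2) the components belonging to linear resistors, for which $b_j=0$. Reverse the signs of $a_j$ and $b_j$ wherever $\rho_j<0$. The result is a wave system with $b=\rho|a|$, the same function $R$, and no larger $\|e\|$. It arises from (3 - 1) with $Q=(I-\rho S)(I+\rho S)^{-1}$, whose condition number is at most $\kappa$. ∎

## CHAPTER FOUR

## Historical Notes and Discussion

### 4 - 1 On Breakpoint Curves

The terminal pair formulation is that of Dennis (2, Section 3 - 7 and Appendix G). His Lemma G - 7 determines the sign of the change of slope when one diode switches. Formula (2 - 5) is the reciprocity relation behind it, written for any two states. Networks of conductors whose slopes lie between positive bounds go back to Duffin (4). The wave variables are those of Minty (12), and the absolute value form of a complementarity problem is due to van Bokhoven (18).

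Exponentially many breakpoints were exhibited by Zadeh (19) for flows and by Murty (13) for linear programs. Gärtner, Jaggi and Maria (5) and Mairal and Yu (10) did the same for regularization paths. Pang and Han (16) study special classes of matrices for which the path can be traced in polynomial time.

Bounds that do not depend on the dimension are given by Giesen, Jaggi and Laue (6) and in (10). They concern paths whose *objective value* is nearly optimal, and they do not control the slope of the breakpoint curve, which is the second derivative of that value. The author knows of no earlier bound on the oscillation of this derivative that is independent of the size of the problem.

### 4 - 2 On the Analytical Tools

Bourdaud and Meyer (1) and Oswald (15) proved that $u\mapsto|u|$ is bounded on Sobolev spaces of order less than $3/2$. Musina and Nazarov (14) showed that it strictly increases the norm of a function that changes sign, for orders between $1$ and $3/2$. Their argument uses the positivity of the cross terms, as Appendix B does. What is needed here is the best constant on the line.

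The inequality on a half line used in Appendix B is Hardy's (7, Theorem 329). Its transfer to an interval by a fractional linear map follows the idea of Loss and Sloane (9), who treat orders below one.

The device of gaining regularity from a strict contraction comes from the elliptic estimate of Meyers (11). The number $\alpha$ is also the best Hölder exponent for plane conductors with scalar conductivity of contrast $\kappa$. That result is due to Piccinini and Spagnolo (17), and the corner singularities were studied by Kellogg (8). There the regularity is in the space variables. Here it is in the terminal current, and the network has no geometry.

### 4 - 3 Conclusion

Three matters remain unsettled. The proof of Theorem 3 - 1 gives a very large $\gamma$, and it is not known whether every $\gamma>1/\alpha$ would do. The factor $\log^2(1/h)$ in Theorem 3 - 2 may be unnecessary. Finally, the extremal networks use transformers, and the exponent for networks without them may be better.

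## APPENDIX A

## The Number of Arcs

Consider a wave system, scaled so that $\|e\|=1$. For an open interval $J$, let $\operatorname{osc}J$ be the supremum of $d(\xi,\zeta)$ over regular $\xi,\zeta\in J$.

> **Lemma A - 1:** There is an integer $K$, depending only on $\rho$, with the following property. If $\operatorname{osc}J\le\varepsilon$, where $\varepsilon>0$, then among any $K$ disjoint non-empty open subintervals of $J$ there is one with oscillation at most $\varepsilon/2$.

**Proof:** Put $\lambda=1/(22\Lambda)$. Choose positive integers $m\ge81\Lambda^4/\lambda^2$ and $k$ with $\rho^k\Lambda\le\lambda$. Let $E=4m^{k+1}+2$ and $K=9^{2E}$.

*Step 1) Choice of a base point.* Take a regular point in each of the $K$ subintervals. Divide the convex hull of these points, of length $\ell$, into nine equal closed parts. Keep the points in a part that contains at least one ninth of them. One end of the hull is at distance at least $4\ell/9$ from that part; mark it.

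Do this $2E$ times in all, and take a surviving point as origin. The distances of the marked points from the origin decrease by a factor of at least four each time. At least $E$ of them lie on one side. Reversing the axis if necessary, we obtain points

$$0<x_1<\dots<x_E=T,\qquad x_{i+1}\ge4x_i,$$

which lie in distinct subintervals.

*Step 2) The equation for the chords.* For $0<t\le T$ let $\bar p(t)=(a(t)-a(0))/t$. This is an average of $p$, so (2 - 6) gives

$$\|\bar p(t)-p(0)\|\le\Lambda\varepsilon. \tag{A - 1}$$

It is the fixed point of the map

$$G_t(v)=e+S\Big(\rho_j\frac{|a_j(0)+tv_j|-|a_j(0)|}{t}\Big)_j ,$$

which has Lipschitz constant at most $\rho$.

Fix a vector $v$, and put $\tau_j=-a_j(0)/v_j$ when $v_j\ne0$. If $\tau_j>0$, the fraction above equals $|v_j|\,(2(1-\tau_j/t)_+-1)$. For all other $j$ it does not depend on $t$. Therefore the non-decreasing function

$$\psi_v(t)=\sum_{\tau_j>0}v_j^2\,(1-\tau_j/t)_+$$

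satisfies

$$\|G_t(v)-G_{t^*}(v)\|^2\le4\,|\psi_v(t)-\psi_v(t^*)|. \tag{A - 2}$$

Call $j$ *good at $t$* if $|\bar p_j(t)-v_j|<|v_j|/2$. In that case

$$a_j(0)=-v_j\tau_j,\qquad a_j(t)=v_j(\theta t-\tau_j)\quad\text{for some }\theta\in(\tfrac12,\tfrac32). \tag{A - 3}$$

Otherwise call $j$ *bad at $t$*. Then $|v_j|\le2|\bar p_j(t)-v_j|$ and $|\bar p_j(t)|\le3|\bar p_j(t)-v_j|$.

Suppose that $\|v-p(0)\|\le3\Lambda\varepsilon$. By (A - 3), an index with $0<\tau_j<T/4$ is either bad at $T$ or belongs to $X(0,T)$. Hence

$$\psi_v(T/4)\le4\|\bar p(T)-v\|^2+\|v\|_{X(0,T)}^2\le\big(64\Lambda^2+(1+3\Lambda)^2\big)\varepsilon^2\le81\Lambda^2\varepsilon^2. \tag{A - 4}$$

*Step 3) A window on which the chord is nearly constant.* A *window* is an interval $[x_i,x_{i^*}]$, and its *gaps* are the intervals between consecutive points. Begin with $v^0=p(0)$ and the window $[x_1,x_{E-1}]$. This window has $4m^{k+1}$ gaps and lies in $(0,T/4]$. We maintain the estimate

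$$\|\bar p(t)-v^i\|\le(\rho^i\Lambda+\lambda)\varepsilon\qquad\text{for all $t$ in the $i$-th window.} \tag{A - 5}$$

With (A - 1) this gives $\|v^i-p(0)\|\le3\Lambda\varepsilon$, so (A - 4) applies to $v^i$.

Divide the $i$-th window into $m$ windows with equal numbers of gaps. On one of them $\psi_{v^i}$ increases by at most $(\lambda\varepsilon/\Lambda)^2$. Take this as the next window, and put $v^{i+1}=G_{t^*}(v^i)$ for some $t^*$ in it. For $t$ in the new window, (A - 2) and the contraction property give

$$\|\bar p(t)-v^{i+1}\|\le\rho\|\bar p(t)-v^i\|+(1-\rho)\lambda\varepsilon .$$

This proves (A - 5) for $i+1$.

Put $v=v^k$ and divide once more. We obtain five consecutive points $y_0<\dots<y_4$ of the sequence $x_i$ such that

$$\|\bar p(t)-v\|\le2\lambda\varepsilon\ \text{ on }[y_0,y_4],\qquad\sum_{\tau_j>0}v_j^2\Delta_j\le\lambda^2\varepsilon^2. \tag{A - 6}$$

Here $\Delta_j=(1-\tau_j/y_4)_+-(1-\tau_j/y_0)_+$. Note that

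$$\Delta_j\ge\tfrac12\ \text{ if }y_0\le\tau_j\le\tfrac32y_3,\qquad\Delta_j\ge\frac{\tau_j}{2y_0}\ \text{ if }0<\tau_j\le y_0. \tag{A - 7}$$

The given subinterval containing $y_2$ lies within $(y_1,y_3)$. It is therefore enough to show that $d(t,t^*)\le\varepsilon/2$ for all regular $t,t^*\in(y_1,y_3)$.

*Step 4) Little weight changes state.* The indices that are bad at $t$ or at $t^*$ contribute at most $32\lambda^2\varepsilon^2$ to $\|v\|^2$. If $j\in X(t,t^*)$ is good at both, then (A - 3) shows that $y_1/2\le\tau_j\le3y_3/2$. By (A - 6) and (A - 7), these indices contribute at most $2\lambda^2\varepsilon^2$. Thus

$$\|v\|_{X(t,t^*)}\le6\lambda\varepsilon. \tag{A - 8}$$

*Step 5) The tangent is close to the chord.* The $j$-th component of $D(t)\bar p(t)-(b(t)-b(0))/t$ is $2\rho_j|a_j(0)|/t$ if $j\in X(0,t)$, and is zero otherwise. Subtracting the equations for $p(t)$ and $\bar p(t)$ gives

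$$\|p(t)-\bar p(t)\|\le\Lambda\,\|a(0)/t\|_{X(0,t)} .$$

For $j\in X(0,t)$ we have $|a_j(0)|/t\le|\bar p_j(t)|$. So the indices that are bad at $t$ contribute at most $36\lambda^2\varepsilon^2$ to the square of the last norm.

A good index in $X(0,t)$ with $a_j(0)\ne0$ has $0<\tau_j<3t/2$. By (A - 7),

$$a_j(0)^2/t^2=v_j^2(\tau_j/t)^2\le5v_j^2\Delta_j .$$

These indices contribute at most $5\lambda^2\varepsilon^2$. Hence $\|p(t)-\bar p(t)\|\le7\Lambda\lambda\varepsilon$.

Combining this with (A - 6) and (A - 8), we find

$$d(t,t^*)\le(6+2+7\Lambda)\lambda\varepsilon\le11\Lambda\lambda\varepsilon=\varepsilon/2 .\qquad∎$$

**Proof of Theorem 3 - 1:** The regular points form finitely many open intervals, called cells, each of oscillation zero. Let $J$ be an interval made of consecutive cells, with $\operatorname{osc}J\le\varepsilon$. Working from left to right, collect its cells into maximal groups of oscillation at most $\varepsilon/2$.

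Two consecutive groups together have oscillation greater than $\varepsilon/2$. By Lemma A - 1 there are therefore fewer than $2K$ groups.

The whole axis has oscillation at most $1/(1-\rho)$ by (2 - 4). After $i$ rounds it has been cut into at most $(2K)^i$ intervals, each of oscillation at most $2^{-i}/(1-\rho)$. By (2 - 6), $R$ varies by at most $C4^{-i}$ on each. The theorem follows from (2 - 3), with $\gamma=\log_4(2K)$. ∎

## APPENDIX B

## An Inequality for the Absolute Value

With $\hat u(\nu)=\int u(x)e^{-i\nu x}dx$, put

$$[u,v]_s=\frac1{2\pi}\int|\nu|^{2s}\hat u(\nu)\hat v(-\nu)\,d\nu,\qquad\|u\|_s^2=[u,u]_s .$$

A continuous, piecewise smooth function of compact support has $\hat u=O(\nu^{-2})$. Its norm is therefore finite for $0\le s<3/2$.

For smooth $u$ and $v$ of compact support, $[u,v]_s$ is analytic in $\operatorname{Re}s>-1/2$. For $-1/2<s<0$, the Fourier transform of a power gives

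$$[u,v]_s=A_s\iint\frac{u(x)v(y)}{|x-y|^{1+2s}}\,dx\,dy,\qquad A_s=-\frac{\Gamma(1+2s)\sin\pi s}{\pi}. \tag{B - 1}$$

If the supports are disjoint, (B - 1) holds for all $s>-1/2$ by analytic continuation. Note that $A_s>0$ for $1<s<3/2$.

> **Lemma B - 1:** Let $1<s<3/2$, and let $u$ be smooth with compact support in $(x_0,x_1)$. Then
> $$\|u\|_s^2\ge\frac{\Gamma(s+\frac12)^2}{\pi}\int u(x)^2\Big(\frac1{x-x_0}+\frac1{x_1-x}\Big)^{2s}dx .$$

**Proof:** First let $U$ be smooth with compact support in $(0,\infty)$. Its Riemann–Liouville derivative $F$ of order $s$ vanishes on the negative axis and has transform $(i\nu)^s\hat U$. So $\|F\|_{L^2}=\|U\|_s$, and

$$x^{-s}U(x)=\frac1{\Gamma(s)}\int_0^1(1-y)^{s-1}F(xy)\,dy .$$

Minkowski's inequality gives

$$\|x^{-s}U\|_{L^2}\le\frac{\Gamma(\frac12)}{\Gamma(s+\frac12)}\,\|U\|_s. \tag{B - 2}$$

Now let $\chi(x)=(x-x_0)/(x_1-x)$, with derivative $\dot\chi$. Define $U$ by $U(\chi(x))=\dot\chi(x)^{s-1/2}u(x)$. We have

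$$(\chi(x)-\chi(y))^2=\dot\chi(x)\dot\chi(y)(x-y)^2 .$$

A change of variables in (B - 1) therefore gives $[U,U]_s=[u,u]_s$ for $-1/2<s<0$. Both sides are analytic in $s$, including the dependence of $U$ on $s$. So the equality holds for all $s>-1/2$.

Finally, $\int x^{-2s}U^2=\int u^2(\dot\chi/\chi)^{2s}$, and (B - 2) becomes the assertion. ∎

> **Theorem B - 2:** Let $0<\mu<1$ and $s=1+\mu/2$. Let $u$ be real, continuous, piecewise smooth and of compact support, and suppose that $\{u\ne0\}$ has finitely many components. Then
> $$\big\|\,|u|\,\big\|_s\le M(\mu)\,\|u\|_s,\qquad M(\mu)=\tan\frac{\pi(1+\mu)}4 .$$

**Proof:** Let $I_k$ be the components, and let $u_k$ equal $|u|$ on $I_k$ and zero elsewhere. Put $\vartheta=|\sin\pi s|=\sin(\pi\mu/2)$. We claim that

$$[u_k,u_l]_s\ge0\quad(k\ne l),\qquad\sum_{k\ne l}[u_k,u_l]_s\le\vartheta\sum_k\|u_k\|_s^2. \tag{B - 3}$$

Contracting $u_k$ slightly toward the middle of $I_k$ and then mollifying approximates it in norm. So in proving (B - 3) we may suppose that each $u_k$ is smooth and non-negative, with compact support in $I_k$. The first assertion is then (B - 1).

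For $x\in I_k$, let $d_1(x)\le d_2(x)$ be its distances from the two ends of $I_k$. Apply to (B - 1) the inequality

$$2u_k(x)u_l(y)\le u_k(x)^2\Big(\frac{d_1(y)}{d_1(x)}\Big)^{s-1/2}+u_l(y)^2\Big(\frac{d_1(x)}{d_1(y)}\Big)^{s-1/2}.$$

If $y$ lies in a component other than $I_k$, then $d_1(y)$ is at most the distance from $y$ to $I_k$. Also, for $w>0$,

$$\int_0^\infty\frac{t^{s-1/2}\,dt}{(t+w)^{1+2s}}=B_s\,w^{-s-1/2},\qquad B_s=\frac{\Gamma(s+\frac12)^2}{\Gamma(1+2s)} .$$

Integrating over the two sides of each $I_k$, we obtain

$$\sum_{k\ne l}[u_k,u_l]_s\le A_sB_s\sum_k\int u_k^2\,d_1^{-2s}\Big(1+(d_1/d_2)^{s+1/2}\Big)dx .$$

The weight is at most $d_1^{-2s}(1+d_1/d_2)$, and hence at most $(1/d_1+1/d_2)^{2s}$. Since $A_sB_s=\vartheta\,\Gamma(s+\frac12)^2/\pi$, Lemma B - 1 completes the proof of (B - 3).

Now $|u|=\sum u_k$ and $u=\sum\pm u_k$. By (B - 3),

$$\big\|\,|u|\,\big\|_s^2\le(1+\vartheta)\sum\|u_k\|_s^2,\qquad\|u\|_s^2\ge(1-\vartheta)\sum\|u_k\|_s^2 .$$

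The quotient $(1+\vartheta)/(1-\vartheta)$ equals $M(\mu)^2$. ∎

## APPENDIX C

## The Mean Change of Slope

For a vector function, $\|\cdot\|_s^2$ denotes the sum over the components. Multiplication by $S$ does not increase this norm.

**Proof of Theorem 3 - 2:** The function $a(\xi_0+\ell t)/\ell$ solves a wave system with the same $S$ and $e$. We may therefore take $I=[0,1]$, and we scale so that $\|e\|=1$.

*Step 1) Removal of large biases.* If $a_j$ has a zero in $[-1,3]$, put $\tilde a_j=a_j$ and $w_j=|a_j|$. Otherwise put $\tilde a_j=a_j-a_j(0)$ and $w_j=|a_j|-|a_j(0)|$, so that $w_j=\pm\tilde a_j$ on $[-1,3]$. Then

$$\tilde a=\tilde c+\xi e+S(\rho_jw_j)_j$$

for a constant vector $\tilde c$.

In either case $|w_j(0)|=|\tilde a_j(0)|\le\int_{-1}^3|p_j|$. By (2 - 4) and the Cauchy–Schwarz inequality, $\|\tilde a(0)\|\le4/(1-\rho)$. Hence $\|\tilde c\|\le8/(1-\rho)$.

*Step 2) The Sobolev estimate.* Fix a smooth function $\chi$ that is positive on $(-1,3)$, zero elsewhere, and equal to one on $[0,2]$. Let $\alpha/2\le\mu<\alpha$ and $s=1+\mu/2$.

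Each $\chi w_j$ is either $|\chi\tilde a_j|$ or $\pm\chi\tilde a_j$. Theorem B - 2 therefore gives $\|\chi w\|_s\le M(\mu)\|\chi\tilde a\|_s$. Multiplying the equation of Step 1 by $\chi$, we find

$$\|\chi\tilde a\|_s\le C+\rho M(\mu)\,\|\chi\tilde a\|_s .$$

These norms are finite. By (1 - 1), $\rho M(\alpha)=1$. The derivative of $M$ exceeds one, so $1-\rho M(\mu)\ge\rho(\alpha-\mu)$. It follows that

$$\|\chi\tilde a\|_s+\|\chi w\|_s\le\frac{C}{\alpha-\mu}. \tag{C - 1}$$

*Step 3) Return to the terminal pair.* Let $\xi\in[0,1]$ and $\zeta=\xi+h$ be regular. For $j\in X(\xi,\zeta)$ we have $|w_j'(\xi)-w_j'(\zeta)|=|p_j(\xi)+p_j(\zeta)|$. Using $4|xy|\le(x+y)^2+(x-y)^2$ in (2 - 5), we obtain

$$|R(\xi)-R(\zeta)|\le\tfrac12\|w'(\xi)-w'(\zeta)\|^2+\tfrac12\|\tilde a'(\xi)-\tilde a'(\zeta)\|^2 .$$

Since $|e^{ih\nu}-1|^2\le4|h\nu|^\mu$, Plancherel's theorem and (C - 1) yield

$$\int_0^1|R(\xi+h)-R(\xi)|\,d\xi\le2h^\mu\big(\|\chi w\|_s^2+\|\chi\tilde a\|_s^2\big)\le\frac{Ch^\mu}{(\alpha-\mu)^2}.$$

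Choose $\alpha-\mu=\alpha/(2+\log(1/h))$. Then $h^\mu\le3h^\alpha$, and the theorem follows from (2 - 3). ∎

## APPENDIX D

## The Extremal Network

Put $\beta=(1-\alpha)/2$, so that $0<\beta<1/2$ and $\tan(\pi\beta/2)=\rho$. Indices are taken modulo $2N$. Let $\sigma_j=1$ for $0\le j<N$, and $\sigma_j=-1$ for $N\le j<2N$. Let $\mathbf 1$ denote a vector of ones.

> **Lemma D - 1:** There are a positive vector $P\in\mathbb R^{2N}$ and a real antisymmetric matrix $T$ of norm at most one, commuting with the cyclic shift, such that
> $$T\mathbf 1=0,\qquad P=\mathbf 1+T(\rho\sigma_jP_j)_j,\qquad P_{-1}=P_0\ge N^\beta/2 .$$

**Proof:** The function

$$\Big(\frac{1+w}{1-w}\Big)^\beta=\exp\Big(2\beta\sum_{m\text{ odd}}\frac{w^m}m\Big)=1+\sum_{m\ge1}c_mw^m$$

has positive coefficients. They are square summable because $\beta<1/2$. On the circle $w=e^{ix}$ the base is $i\cot(x/2)$. With $F(x)=\cos(\pi\beta/2)\,|\cot(x/2)|^\beta$, the real and imaginary parts give, in $L^2$,

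$$F=1+\sum c_m\cos mx,\qquad\rho\operatorname{sgn}(\sin x)\,F=\sum c_m\sin mx. \tag{D - 1}$$

Let $P_j$ be the mean of $F$ over the cell $(j\pi/N,(j+1)\pi/N)$, and let $x_j$ be the midpoint of that cell. Since $F$ is even and decreases on $(0,\pi)$,

$$P_{-1}=P_0\ge F(\pi/N)\ge2^{-1/2}(N/2)^\beta\ge N^\beta/2 .$$

The mean of $e^{imx}$ over a cell is zero if $m$ is a positive multiple of $2N$. If $m=2Nl\pm k$ with $1\le k\le N$, the mean over the $j$-th cell is

$$\frac{2N}{m\pi}\sin\frac{k\pi}{2N}\ \big(\pm\cos kx_j+i\sin kx_j\big).$$

The factor in front is positive, and $\cos Nx_j=0$. Averaging (D - 1) therefore gives

$$P_j=1+\sum_{k=1}^{N-1}A_k\cos kx_j,\qquad\rho\sigma_jP_j=\sum_{k=1}^NB_k\sin kx_j,$$

with $B_k>0$ and $|A_k|\le B_k$.

For $1\le k<N$, let $T$ send $(\sin kx_j)_j$ to $(A_k/B_k)(\cos kx_j)_j$, and send $(\cos kx_j)_j$ to $-(A_k/B_k)(\sin kx_j)_j$. Let $T$ annihilate $\mathbf 1$ and $(\sin Nx_j)_j$. These vectors form an orthogonal basis. In each of the planes, $T$ is a multiple of a quarter turn and the cyclic shift is a rotation. All the stated properties follow. ∎

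**Proof of Theorem 3 - 3:**

*Step 1) The linear part.* Take two rings of $2N$ diodes. Let $e=\mathbf 1\in\mathbb R^{4N}$ and

$$S_1=\begin{pmatrix}0&-T\\T&0\end{pmatrix}+\frac{ee^{T}}{4N},\qquad S=\begin{pmatrix}S_1&\sqrt{I-S_1^2}\\\sqrt{I-S_1^2}&-S_1\end{pmatrix}.$$

The matrix $S_1$ is symmetric, has norm one, and fixes $e$. Hence $S$ is symmetric, $S^2=I$, and $S$ fixes $(e,0)$.

Let the last $4N$ branches be unit resistors, and let $L$ be the eigenspace of $S$ for the eigenvalue $-1$. By Sections 2 - 2 and 2 - 3, this defines a network with $r_0=4N$. Its diode waves satisfy $a=c+\xi e+S_1b$, and $c$ is at our disposal.

*Step 2) The travelling front.* For $0\le j<2N$ let $t_j=(j\bmod N)+1$. Give the $j$-th diode of the first ring $\rho_j=-\rho\sigma_j$, and the $j$-th diode of the second ring $\rho_j=\rho\sigma_j$. In both rings define

$$a_j(\xi)=\int_{t_j}^{\xi}P_{j-\lfloor\zeta\rfloor}\,d\zeta,\qquad0\le\xi\le N .$$

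This function is increasing and vanishes at $t_j$.

For $k<\xi<k+1$ we have $\sigma_{j-k}=\sigma_j$ if $\xi<t_j$, and $\sigma_{j-k}=-\sigma_j$ if $\xi>t_j$. So on this interval $b_j'=\rho\sigma_{j-k}P_{j-k}$ in the first ring, and $b_j'$ is the negative of this in the second. In particular $\langle e,b'\rangle=0$. Lemma D - 1, shifted by $k$, gives $a'=e+S_1b'$.

Thus $a-\xi e-S_1b$ is constant on $[0,N]$. Taking $c$ to be this constant makes $a$ the solution of the network. By (2 - 3), $r=r_0$ throughout $(0,N)$, since the effects of the two rings cancel.

*Step 3) Spoiling the cancellation.* Consider the diodes $j=0,\dots,N-2$ of the second ring. They have the same law $f$, with slope $\kappa^{-1/2}$ for negative current and $\kappa^{1/2}$ for positive current. Put

$$\Delta=\kappa^{1/2}-\kappa^{-1/2},\qquad w=(1-\rho)P_0/4 .$$

Replace each of these diodes by two biased diodes of ratio $\kappa$ in series, with the combined law

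$$\tilde f(z)=\tfrac12f(z-w)+\tfrac12f(z+w)=f(z)+\tfrac12\Delta\,(w-|z|)_+ .$$

The new network has $5N-1$ diodes and the same $r_0$. Choose the primitive of $\tilde f$ to agree with that of $f$ for $z\le-w$. It then exceeds it by $\Delta w^2/2$ for $z\ge w$.

In the old solution each of these diodes has $a_j'=P_0$ within distance one of $t_j=j+1$. Its current $z_j=a_j-b_j$ has the sign of $a_j$, and $|z_j|\ge(1-\rho)|a_j|$. Hence $|z_j|\ge w$ whenever $|\xi-t_j|\ge1/4$.

On each interval $Z_k=[k+\frac14,k+\frac34]$, with $0\le k<N$, the old currents therefore solve the new network also. Let $\tilde W$ and $\tilde r$ refer to the new network, and put $H=\tilde W-W$. Exactly $k$ of the altered diodes carry positive current on $Z_k$, so

$$H=k\,\Delta w^2/2\ \text{ on }Z_k,\qquad H''=\tilde r-r_0\ \text{ on }(0,N).$$

*Step 4) The estimate.* Let $1\le k\le N-1$. Across the interval $Y_k=(k-\frac14,k+\frac14)$, the function $H$ rises by $\Delta w^2/2$. So $H'$ reaches at least $\Delta w^2$ in $Y_k$. Since $H'$ vanishes at both ends,

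$$\int_{Y_k}|\tilde r-r_0|\,d\xi\ge2\Delta w^2 .$$

If $\xi\in Y_k$, then $\xi+\frac12$ lies in the interior of $Z_k$, where $\tilde r=r_0$. Using $r_0=4N$ and $P_0^2\ge N^{1-\alpha}/4$, we obtain

$$\omega\big([0,N],\tfrac1{2N}\big)\ge\frac{2(N-1)\Delta w^2}{N\cdot4N}\ge\frac{\Delta(1-\rho)^2}{256}\,N^{-\alpha}.$$

Moreover, $\tilde r$ varies by at least $4\Delta w^2\ge\Delta(1-\rho)^2N^{-\alpha}r_0/64$ on each of the $N-1$ disjoint intervals $(k-\frac14,k+\frac34)$. The theorem holds with $c_0=\Delta(1-\rho)^2/256$. ∎
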